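# Noise-Tolerant Learning From Statistical Queries by a Stopping Rule

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we give a short proof of the theorem of Kearns [8, Theorem 3] that efficient learning from statistical queries implies efficient learning with random classification noise. The theorem also bounds the number of noisy examples needed. Suppose that the statistical query algorithm takes its queries from a finite space $\mathcal Q$, that each query has allowed approximation error at least $\alpha$, and that the noise rate $\eta$ is at most $\eta_b<1/2$. Then the stated bound for accuracy $\epsilon$ and confidence $\delta$ is

$$O\left(\frac{\log(|\mathcal Q|/\delta)}{\alpha^2(1-2\eta_b)^2}+\frac1{\epsilon^2}\log\frac1{\delta\alpha(1-2\eta_b)}\right). \tag{1}$$

If $\mathcal Q$ has Vapnik-Chervonenkis dimension $d\ge1$, the first numerator becomes $d\log(1/\delta)$. We prove the theorem with both bounds, and find that the second term is not needed.

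The known proofs have two halves. The first recovers noise-free probabilities from noisy examples when $\eta$ is known approximately. Kearns did this by partitioning the input space and carrying out a sensitivity analysis (see also [9]). Aslam and Decatur [2, 3] found a simpler formula, and Balcan and Feldman [4] give a very short treatment based on a decomposition of Bshouty and Feldman [5]. We take this half from these authors and claim no novelty for it. Short expositions often assume that $\eta$ is known and end here [12].

The second half deals with the fact that $\eta$ is unknown. The simplest treatment we know is the one outlined in [4, Remark 2.3], following [3, 8]. One runs the algorithm for each of $N$ guesses of $\eta$, and then selects the hypothesis that agrees best with a noisy sample. To carry this out, one must run the algorithm with a reduced $\epsilon$ to leave room for selection error, prove that the sample separates hypotheses whose errors differ by a fraction of $\epsilon$, and pay for a union bound over the guesses. A nonuniform grid of guesses keeps $N$ small. Even so, the usual analysis costs $(1-2\eta_b)^{-2}\log(N/\delta)$ times a power of $1/\epsilon$, and $N$ grows as $\eta_b$ approaches $1/2$. This is enough for polynomial time, but it does not give (1).

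Our contribution is to remove the selection step. We try the noise rates in increasing order. After each run we ask one more statistical query, namely the error of the hypothesis just produced, and answer it *using the same guess*. We stop as soon as the answer is at most $\epsilon$. Three observations show that this works:

- If the guess is nearly right, the hypothesis is good, so stopping is safe.
- If the guess is too low, part of the noise is blamed on the hypothesis. This makes the test harder to pass, so stopping is again safe.
- If the guess is slightly too high, the hypothesis is good and the test is lenient, so we stop before reaching any worse guess.

Hypotheses are never compared, $\epsilon$ is never rescaled, no error is estimated to within $\epsilon$, and the number of guesses does not enter the sample size. For polynomial time alone the older argument is not much longer than ours. The gain is that one application of Hoeffding's inequality now finishes the theorem, sample bounds included.

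The rule has two relatives that we know of. Angluin and Laird [1] find an upper bound on $\eta$ by raising a guess until some rule in the class has a disagreement rate clearly below it. Hanashiro, Shetty and Jaillet [6] raise a guessed noise level in steps of order $\epsilon$ until enough tests succeed, in the setting of multi-distribution learning. We have not found in earlier work the point on which our proof turns: the test need not be reliable near the true noise rate, because there the learning algorithm is.

Sections 2 and 3 define the two models, and Section 4 contains the whole proof. In Section 5 we show that the same argument dispenses with $\eta_b$, and Section 6 lists two open problems.

## 2 The Classification Noise Model

We work in Valiant's model [14] with the label noise of Angluin and Laird [1]. A *concept* is a function from an input space $X$ to $\{0,1\}$. There is an unknown target $f$ in a class $\mathcal F$, with inputs of length $n$ and representation size $size(f)$, and an unknown distribution $\mathcal D$ on $X$. The error of a hypothesis $h$ is $error(h)=\mathbf{Pr}_{x\in\mathcal D}[h(x)\ne f(x)]$. Hypotheses come from a class $\mathcal H$ of representations, which as usual can be recognized and evaluated in polynomial time.

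A *noisy example* is a pair $\langle x,\ell\rangle$ in which $x$ is drawn from $\mathcal D$, and $\ell$ is $f(x)$ flipped with probability $\eta<1/2$, independently of $x$. The oracle $EX^\eta_{CN}(f,\mathcal D)$ returns independent noisy examples.

**Definition 1** *(Learning with Noise) The class $\mathcal F$ is* efficiently learnable with noise using $\mathcal H$ *if some algorithm does the following for every $f\in\mathcal F$, every $\mathcal D$ and all $0\le\eta\le\eta_b<1/2$. Given $\epsilon,\delta,\eta_b,n,size(f)$ and the oracle $EX^\eta_{CN}(f,\mathcal D)$, it runs in time polynomial in $1/\epsilon$, $1/\delta$, $1/(1-2\eta_b)$, $n$ and $size(f)$, and with probability at least $1-\delta$ it outputs $h\in\mathcal H$ with $error(h)\le\epsilon$.*

We take $0<\epsilon\le1/4$ and $0<\delta\le1/2$ throughout, since larger values may be replaced by these. We call $h$ *good* if $error(h)\le\epsilon$, and *bad* otherwise. It is convenient to measure the signal in the labels rather than the noise, so we set

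$$\rho=1-2\eta,\qquad \beta=1-2\eta_b,\qquad\text{so that } 0<\beta\le\rho\le1.$$

## 3 The Statistical Query Model

A *statistical query* consists of a function $\chi:X\times\{0,1\}\to\{0,1\}$ and an *allowed approximation error* in $(0,1]$. A *legal answer* is any number within the allowed approximation error of

$$P_\chi=\mathbf{Pr}_{x\in\mathcal D}[\chi(x,f(x))=1].$$

**Definition 2** *(Learning from Statistical Queries) The class $\mathcal F$ is* efficiently learnable from statistical queries using $\mathcal H$ *if there are a deterministic algorithm $L$ and a polynomial $p=p(1/\epsilon,n,size(f))$ with the following property. For every $f\in\mathcal F$ and every $\mathcal D$, if $L$ is given $\epsilon,n,size(f)$ and receives legal answers, then each of its queries can be evaluated in time $p$ and has allowed approximation error at least $1/p$, and $L$ outputs a good $h\in\mathcal H$ within time $p$.*

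We say that $L$ has *query space* $\mathcal Q$ if, as long as it receives legal answers, every $\chi$ it asks belongs to $\mathcal Q$. The query space may depend on the inputs to $L$.

We use two standard facts about independent samples. Neither concerns noise, and the second is needed only for the bound in terms of Vapnik-Chervonenkis dimension.

- *Hoeffding's inequality* [7]. An average of $m$ independent random variables with values in an interval of length $w$ exceeds its expectation by $t>0$ or more with probability at most $e^{-2mt^2/w^2}$. The same bound holds for deviations below the expectation.
- *Uniform convergence* [11, 13]. There is an absolute constant $C$ with the following property. Take any distribution, any $0<\tau,\gamma\le1/2$, and any class of $\{0,1\}$-valued functions of Vapnik-Chervonenkis dimension $d$ (subject to the usual measurability conditions). On a sample of size at least $C(d+\ln(1/\gamma))/\tau^2$, with probability at least $1-\gamma$ every function in the class has its sample average within $\tau$ of its expectation.

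## 4 Simulating Statistical Queries Under a Guessed Noise Rate

Fix a query $\chi$ and a sample of noisy examples $\langle x,\ell\rangle$. Let $u$ be the sample average of $\chi(x,\ell)$, and let $v$ be the sample average of $\chi(x,\neg\ell)$. Write $P'_\chi=\mathbf{Pr}_{x\in\mathcal D}[\chi(x,\neg f(x))=1]$. Then $\mathbf E[u]=(1-\eta)P_\chi+\eta P'_\chi$ and $\mathbf E[v]=\eta P_\chi+(1-\eta)P'_\chi$, so

$$\mathbf E[u+v]=P_\chi+P'_\chi,\qquad \mathbf E[u-v]=\rho\,(P_\chi-P'_\chi). \tag{2}$$

Given a guess $r\in(0,1]$ for $\rho$, we therefore answer the query with

$$\hat P_\chi(r)=\frac{u+v}2+\frac{u-v}{2r}. \tag{3}$$

This is the estimator of [2, 3, 4] in our notation.

**Lemma 1** *If $u$ and $v$ are within $\tau$ of their expectations and $|r-\rho|\le2\tau$, then $|\hat P_\chi(r)-P_\chi|\le2\tau/r$.*

**Proof:** By Equation (2), the expectation of $\hat P_\chi(r)$ differs from $P_\chi$ by $(\rho-r)(P_\chi-P'_\chi)/(2r)$, which is at most $\tau/r$ in absolute value. The coefficients of $u$ and $v$ in Equation (3) have absolute values $(1/r+1)/2$ and $(1/r-1)/2$. These sum to $1/r$, so $\hat P_\chi(r)$ is within $\tau/r$ of its expectation. □(Lemma 1)

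We now state the stopping rule. The *score* of a hypothesis $h$ on a noisy sample $T$ is the fraction of $T$ on which $h$ agrees with the label, minus the fraction on which it disagrees. This is $u-v$ for the query "$h(x)=\ell$", so Equation (2) gives

$$\mathbf E[score(h)]=\rho\,(1-2\,error(h)). \tag{4}$$

A hypothesis $h_r$ obtained from the guess $r$ *passes* if

$$score(h_r)\ge r(1-2\epsilon). \tag{5}$$

Equivalently, Equation (3) applied on $T$ to the query "$h_r(x)\ne\ell$" returns at most $\epsilon$. The rule goes through the guesses in decreasing order, and outputs the first hypothesis that passes.

**Lemma 2** *Let $\tau>0$, and let $1,1-\tau,1-2\tau,\ldots$ be a finite list of guesses. Suppose that every guess $r$ with $|r-\rho|\le2\tau$ has a fixed good hypothesis $h_r$, and that every other guess has an arbitrary fixed hypothesis or none. Let $T$ consist of at least $(8/\tau^2)\ln(3/\delta)$ noisy examples. Then with probability at least $1-\delta/2$ both of the following hold:*

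*(a) The rule does not output a bad hypothesis.*

*(b) If some guess is at most $\rho-\tau$, the rule outputs a hypothesis.*

**Proof:** A score is an average of independent $\pm1$ variables. By Hoeffding's inequality, for each integer $j\ge1$ it deviates from its expectation by $j\tau/2$ or more in a given direction with probability at most $e^{-|T|j^2\tau^2/8}\le(\delta/3)^j$.

Let $r^*$ be the first guess that is at most $\rho-\tau$, if there is one. The list starts at $1\ge\rho$ and has step $\tau$, so $r^*>\rho-2\tau$ and $h_{r^*}$ is good. By Equation (4), its expected score exceeds the threshold in (5) by at least $(\rho-r^*)(1-2\epsilon)\ge\tau/2$. Hence it fails to pass with probability at most $\delta/3$.

Now number the guesses above $\rho+2\tau$ as $j=2,3,\ldots$, starting from the smallest, so that guess number $j$ satisfies $r>\rho+j\tau$. If $h_r$ is bad, its expected score falls short of the threshold by at least $(r-\rho)(1-2\epsilon)\ge j\tau/2$. Hence it passes with probability at most $(\delta/3)^j$.

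These events have total probability at most $\sum_{j\ge1}(\delta/3)^j\le\delta/2$. Suppose that none occurs. If $r^*$ exists, the rule stops there or earlier, which gives (b). Whether or not $r^*$ exists, every guess that the rule reaches exceeds $\rho-2\tau$. Those up to $\rho+2\tau$ have good hypotheses, and above $\rho+2\tau$ no bad hypothesis passes. This gives (a). □(Lemma 2)

The theorem follows by choosing $\tau$ so that Lemma 1 supplies the assumption of Lemma 2.

**Theorem 3** *If $\mathcal F$ is efficiently learnable from statistical queries using $\mathcal H$ by an algorithm $L$, then $\mathcal F$ is efficiently learnable with noise using $\mathcal H$. Moreover, suppose that $L$ has query space $\mathcal Q$, and that all its queries have allowed approximation error at least $\alpha\in(0,1]$.*

- *(Finite $\mathcal Q$ case) If $\mathcal Q$ is finite, the number of noisy examples used is*
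$$O\left(\frac{\log(|\mathcal Q|/\delta)}{\alpha^2(1-2\eta_b)^2}\right).$$
- *(Finite VC dimension case) If $\mathcal Q$ has Vapnik-Chervonenkis dimension $d$, the number of noisy examples used is*
$$O\left(\frac{d+\log(1/\delta)}{\alpha^2(1-2\eta_b)^2}\right).$$

**Proof:** Let $\tau=\alpha\beta/4$. Draw two independent noisy samples $S$ and $T$, where $|T|=\lceil(8/\tau^2)\ln(3/\delta)\rceil$ and $|S|$ is given below. The algorithm is as follows.

> For $r=1,1-\tau,1-2\tau,\ldots$, as long as $r\ge\beta/2$: run $L$ with accuracy $\epsilon$, answering each query by Equation (3) on $S$. If its output $h_r$ passes on $T$, output $h_r$ and halt.

A run is abandoned if it breaks a time bound of Definition 2 or does not produce a member of $\mathcal H$.

We choose $|S|$ so that, with probability at least $1-\delta/2$, the averages $u$ and $v$ of every $\chi\in\mathcal Q$ are within $\tau$ of their expectations. For finite $\mathcal Q$, Hoeffding's inequality and a union bound show that $\lceil\ln(8|\mathcal Q|/\delta)/(2\tau^2)\rceil$ examples suffice. For dimension $d$, we apply uniform convergence once to $S$ and once to $S$ with its labels flipped, and $\lceil C(d+\ln(4/\delta))/\tau^2\rceil$ examples suffice. In both cases $|S|+|T|$ is as claimed.

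Fix such an $S$. This determines the outcome of the run for every guess, whether or not the algorithm reaches it, independently of $T$. If $|r-\rho|\le2\tau$, then by Lemma 1 each query in $\mathcal Q$ is answered to within $2\tau/r\le4\tau/\beta=\alpha$. By induction along that run, every query lies in $\mathcal Q$ and every answer is legal, so $h_r$ is good. Also, since $\tau\le\beta/4$, the last guess is less than

$$\beta/2+\tau\le\beta-\tau\le\rho-\tau. \tag{6}$$

By Lemma 2, the algorithm outputs a good hypothesis except with probability $\delta/2$ over $T$. The total failure probability is at most $\delta$.

There are at most $1/\tau$ runs, each taking time polynomial in $p$, $n$, $|S|$ and $|T|$. We may always take $\alpha\ge1/p$. Since $L$ writes down each query within $p$ steps, it always has a query space of size $2^{O(p)}$, and we use that space if no other is given or if it yields a smaller $S$. The running time is therefore polynomial. □(Theorem 3)

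**Remark 1: Particular Distributions.** The proof uses the guarantee of $L$ only for the actual $f$ and $\mathcal D$, and assumes no relation between $\alpha$ and $\epsilon$. It therefore applies unchanged to learning with respect to one distribution or a class of distributions.

**Remark 2: Unlabeled Inputs.** Kearns also allows $L$ to draw unlabeled inputs from $\mathcal D$. We supply these from additional noisy examples by discarding the labels. Suppose that $L$, given legal answers, now fails with probability at most $\delta'$ over these inputs and any coin tosses of its own. At most five guesses lie within $2\tau$ of $\rho$, so the failure probability of the simulation rises by at most $5\delta'$.

**Remark 3: Real-Valued Computation.** If $L$ may write arbitrary real numbers into its queries, the count $2^{O(p)}$ is unavailable. In that case we can answer each of the at most $p/\tau$ queries from a fresh sample of size $\lceil\ln(8p/(\tau\delta))/(2\tau^2)\rceil$. By Hoeffding's inequality, all the averages are again within $\tau$ of their expectations with probability at least $1-\delta/2$, and the rest of the proof is the same.

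## 5 Handling an Unknown Noise Bound

Kearns notes that a technique of Laird [10] removes the need for $\eta_b$. With the stopping rule a doubling search is enough, because too optimistic a bound may prevent an output but is unlikely to cause a bad one.

**Theorem 4** *Suppose that $\mathcal F$ is efficiently learnable from statistical queries using $\mathcal H$. Then there is an algorithm that is given no bound on $\eta<1/2$ and that, with probability at least $1-\delta$, outputs a good $h\in\mathcal H$ from noisy examples in time polynomial in $1/\epsilon$, $\log(1/\delta)$, $1/(1-2\eta)$, $n$ and $size(f)$.*

**Proof:** In the proof of Theorem 3, the assumption $\beta\le\rho$ was used only in (6), to invoke part (b) of Lemma 2. So for any $\beta\in(0,1]$, with probability at least $1-\delta$ that algorithm outputs no bad hypothesis, and outputs a good one if $\beta\le\rho$.

Run it for $k=1,2,\ldots$ on fresh samples, with $\beta=2^{-k}$ and confidence parameter $\delta/(k(k+1))$, until it produces an output. The failure probabilities sum to at most $\delta$. If no stage fails, a good hypothesis is output no later than the first stage with $2^{-k}\le\rho$. Every stage up to that one has $1/\beta\le2/\rho$, which gives the time bound. □(Theorem 4)

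## 6 Open Problems

Theorem 3 shows that not knowing $\eta$ costs only a constant factor over the usual sample bound for a known noise rate $\eta_b$. It still costs many runs of $L$. Our uniform grid has up to $4/(\alpha\beta)$ guesses, while the grid of Aslam and Decatur [3] has $O((1/\alpha)\log(2/\beta))$. For which natural statistical query algorithms does a constant number of runs suffice?

Aslam and Decatur also obtain more efficient simulations from queries with relative rather than additive error. We do not know whether a stopping rule can replace hypothesis selection there without losing that improvement.
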